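# Maximum Norm Stability of State Estimation with Free Initial Data: Bounds of Sharp Order for Linear Time-Invariant Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study least squares state estimation on a finite horizon for observable, linear, time-invariant differential equations with $n$ states. The initial data are not regularized. We prove that the map from the data to the fitted outputs and model errors has $L_\infty$-norm $O(n\log n)$, uniformly in the model matrices, the regularization parameter and the horizon. For the states, the $L_\infty$-norm of the estimator is at most $21n^2$ times its $L_2$-norm. Both orders are sharp, and the first bound fails already for two states if a quadratic penalty on the initial data is allowed. As a consequence, least squares is within a factor $O(n\log n)$ of the best possible estimator under bounded noise. We also obtain uniform bounds on the influence of the horizon length and, for data of bounded variation, on the wavelet approximation of the estimate.

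**Key words:** state estimation, condition number, stiffness, maximum norm, exponential sums, wavelets.

**MSC:** 93B07, 93E10, 65F35, 41A44

## 1 Introduction

Error bounds for optimization-based state estimators usually contain constants of the particular model, such as decay rates or detectability constants. In process monitoring these constants can be very poor. The differential equations are stiff, and some states are barely observable.

In this paper we ask which of these features can actually amplify errors in the data. The question comes from Blank's work on Schur complement preconditioning [3] within the multiscale approach of [1]. There the initial data are left out of the cost functional. Stiffness, observability, the model error functions and the regularization parameter are all named as influences on the condition of the problem. For a model with one state, however, the smallest eigenvalue $\lambda_0$ of the underlying operator does not depend on the stiffness [3, Proposition 3.2]. The analysis is continued in [4, 5]. To our knowledge, no pointwise error bound is known that is uniform over models with several states.

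We show that, for every observable linear time-invariant model, $\lambda_0^{-1/2}$ is the error amplification in the maximum norm, up to factors polynomial in the number $n$ of states. Hence the features listed above act essentially only through this one number. For the fitted outputs even $\lambda_0$ drops out, and the worst amplification has the exact order $n\log n$. In particular, this is the order of the largest Lebesgue constant of least squares approximation on an interval by the solutions of a constant coefficient equation of order $n$.

The closest earlier result is the inequality of Boyd and Doyle [6], see [8] for continuous time. It bounds the peak gain of a stable convolution system of order $n$ by $2n+1$ times its energy gain, and it covers the stationary estimator on the whole time axis. An estimator on a finite horizon is not a convolution, and we will see that linear growth in $n$ is false for it. Stability and turnpike estimates for moving horizon estimation [14, 15] include nonlinear models, but their constants depend on the model. In spirit our bound is related to Shadrin's theorem [16] that the $L_2$-projection onto splines is bounded in $L_\infty$ independently of the knots.

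The proof starts on the half-line, where a Riccati equation gives the estimator explicitly and the Hankel operator argument of [6, 8] can be applied to each row of its kernel. The difficulty is the return to a finite horizon, since the kernel may decay arbitrarily slowly. We cancel its tail exactly with a reproducing filter. Such filters are used in adaptive denoising [9, 13], and the norm bound that we need is due to Kós [10].

The paper is organized as follows. Section 2 formulates the problem and states the main results. The upper bounds are proved in section 3, and section 4 constructs the extremal models. Section 5 contains applications to bounded noise, to the horizon length and to wavelet compression. Conclusions are given in section 6.

## 2 Problem Formulation and Main Results

### 2.1 Problem Formulation

Let $A\in\mathbb R^{n\times n}$, $W$ and $C$ be constant real matrices with $(A,C)$ observable, and let $\varepsilon,T>0$. Given measurements $z$ and controls $u$, we consider the problem of [3],

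$$\min_{x(0),\,w}\ \|Cx-z\|_{L_2(0,T)}^2+\varepsilon\|w\|_{L_2(0,T)}^2\quad\text{subject to}\quad \dot x=Ax+Ww+u. \tag{1}$$

The model error $w$ may be absent. We write $|\cdot|$ for the Euclidean and the spectral norm, and $\|\cdot\|_p$ for the norm of $L_p$ and the induced operator norm.

Set $B=W/\sqrt\varepsilon$ and rescale $w$ accordingly. A *trajectory* on an interval is a pair of square integrable functions with $\dot x=Ax+Bw$. Its *signal* is $v=(Cx,w)$. On $[0,T]$ the map $(x(0),w)\mapsto v$ is bounded from below, by observability. Hence a signal determines its trajectory, and the signals form a closed subspace of $L_2$.

Let $P$ be the orthogonal projection onto this subspace. For data $d=(d_y,d_w)$, the *estimate* is the trajectory $(\hat x,\hat w)$ with signal $Pd$. For a real matrix $L\neq0$ with $n$ columns, which selects the quantities of interest, we set

$$Gd:=L\hat x .$$

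These operators describe the error of (1). Suppose that the true state $x^\circ$ has the (unscaled) model error $w^\circ$ and that $z=Cx^\circ+e$. Then the solution of (1) differs from $x^\circ$ by the estimate for $d=(e,-\sqrt\varepsilon\,w^\circ)$.

We use two observability measures, with suprema over the nonzero trajectories on $[0,T]$:

$$\gamma:=\sup\frac{\|Lx\|_2}{\|v\|_2}=\|G\|_2,\qquad \rho:=\sup\frac{\|Lx\|_\infty}{\|v\|_\infty}. \tag{2}$$

For $L=W=I$ we have $\gamma=\lambda_0^{-1/2}$. Here $\lambda_0$ is the smallest eigenvalue, relative to $L_2$, of the form $\varepsilon\|\dot x-Ax\|_2^2+\|Cx\|_2^2$ considered in [3].

The trajectory minimizing $\frac12\|v-d\|_2^2-\langle Lx,\psi\rangle$ satisfies the first order conditions

$$w=d_w+B^\top\lambda,\qquad -\dot\lambda=A^\top\lambda+C^\top(d_y-Cx)+L^\top\psi,\qquad \lambda(0)=\lambda(T)=0. \tag{3}$$

Its signal is $Pd+G^*\psi$. Thus $Pd$ is continuous if $d$ is, and $Pd$ and $G^*\psi$ are smooth if $d$ and $\psi$ are.

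Since (1) has no boundary terms, time reversal gives a problem of the same kind, with matrices $(-A,-B,C)$ and the same $\gamma$ and $\rho$.

### 2.2 Main Results

Throughout we set $K_n:=n\,(90+22\ln n)$.

**Theorem 2.1** *For every model as in section 2.1, every $\varepsilon,T>0$ and every $L$,*

$$\|P\|_\infty\le K_n, \tag{4}$$

$$\gamma/K_n\le\rho\le\|G\|_\infty\le 21\,n^2\gamma, \tag{5}$$

$$\|G\|_1\le K_n\,\gamma. \tag{6}$$

*At the ends of the horizon we have, for continuous $d$,*

$$|Pd(0)|,\ |Pd(T)|\le 14\,n\,\|d\|_\infty. \tag{7}$$

The orders of these bounds for $P$ and $G$ cannot be improved, and it is essential that the initial data are free.

**Theorem 2.2** *Let $T=1$.*

*(a) The supremum of $\|G\|_\infty/\gamma$ over the problems with $n$ states is at least $2n^2$, even if $L=W=I$ is required. The factor $14n$ in (7) cannot be replaced by a number smaller than $2n$.*

*(b) For all sufficiently large $n$ there is a stable model with one output and no model error such that, for $L=C$, we have $\gamma=\rho=1$ and*
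$$\|P\|_\infty=\|G\|_\infty=\|G\|_1\ge \tfrac1{25}\,n\ln n .$$

*(c) Let $u=0$ and add a term $x(0)^\top S_0\,x(0)$ to (1). Then the $L_\infty$-norm of $z\mapsto C\hat x$ is unbounded over the models with $n=2$ and the positive definite weights $S_0$.*

## 3 Uniform Bounds via the Half-Line Problem

### 3.1 Three Estimates for Exponential Sums

We say that a matrix function has *order $r$* on an interval if it has the form $f(t)=Z_1e^{Et}Z_2$ there, with $E\in\mathbb C^{r\times r}$. On an interval $(a,\infty)$ we also require $E$ to be stable, i.e., to have its spectrum in the open left half-plane. The Fourier transform of a measure is $\mathcal F\mu(\omega)=\int e^{-i\omega t}\mu(dt)$.

The first lemma is a local form of the argument in [6, 8].

**Lemma 3.1** *Let $f$ have order $r$ on $(a,b)$, where $-\infty<a<b\le\infty$. With $J=(a/2,b/2)$, define the Hankel operator $\Gamma_f\psi(t)=\int_Jf(t+t')\psi(t')\,dt'$ on $L_2(J)$. Then*
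$$\int_a^b|f(t)|\,dt\le 2r\,\|\Gamma_f\|_2 .$$
*If a finite matrix-valued measure $\mu$ on $\mathbb R$ has density $f$ on $(a,b)$, then $\|\Gamma_f\|_2\le\sup|\mathcal F\mu|$.*

Proof: The rank of $\Gamma_f$ is at most $r$. Its singular value decomposition reads $f(t+t')=\sum_{j\le r}\sigma_ju_j(t)v_j(t')^*$. The singular functions are continuous, so this identity holds everywhere. Setting $t'=t$ and using the Cauchy–Schwarz inequality gives $\int_J|f(2t)|\,dt\le\sum\sigma_j$, which is the first claim. For the second, $\Gamma_f\psi$ is the restriction to $J$ of $\mu*\psi(-\cdot)$, and Plancherel's theorem applies. q.e.d.

**Lemma 3.2** *Let $f$ vanish on $(-\infty,0)$, have order $n$ on $(0,\infty)$ and satisfy $|\mathcal Ff|\le M$. Then for all $s>0$ and $\omega\in\mathbb R$,*
$$\Big|\int_0^se^{-i\omega t}f(t)\,dt\Big|\le(3+\ln n)\,M .$$

Proof: After multiplying by unit vectors and by $e^{-i\omega t}$, we may assume that $f$ is scalar and $\omega=0$. The squared Hilbert–Schmidt norm of $\Gamma_f$ is $\int_0^\infty t|f|^2dt$, and it is at most $nM^2$ by Lemma 3.1. With $\delta=s/n$ we obtain
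$$\int_s^{s+\delta}|f|\le(\delta/s)^{1/2}\sqrt n\,M=M .$$
Let $\chi$ be the even trapezoidal function that equals 1 on $[-s,s]$ and vanishes outside $[-s-\delta,s+\delta]$. Then $|\mathcal F\chi(\omega)|\le\min\{2s+\delta,\ 2/|\omega|,\ 4/(\delta\omega^2)\}$, and therefore
$$\Big|\int\chi f\Big|\le\frac M{2\pi}\int|\mathcal F\chi|\le\frac M\pi\big(4+2\ln(2n+1)\big).$$
The sum of the two bounds is at most $(3+\ln n)M$. q.e.d.

We now use the following inequality of Kós [10], see also [7, section 1]. If $f(t)=\sum_{j=1}^nc_je^{\zeta_jt}$ with $c_j,\zeta_j\in\mathbb C$ and $\operatorname{Re}\zeta_j\ge0$, then

$$|f(0)|\le2n\,\|f\|_{L_2(0,1)}. \tag{8}$$

**Lemma 3.3** *Let $F\in\mathbb R^{n\times n}$ be stable. There is a real function $\varphi$, supported in $[0,T/2]$, with*
$$\int\varphi(h)\,e^{-Fh}\,dh=I,\qquad\|\varphi\|_2\le\beta:=2\sqrt2\,n/\sqrt T .$$

Proof: Consider the space of functions $f(h)=\operatorname{trace}(Ze^{-Fh})$ with $Z\in\mathbb R^{n\times n}$. If $F$ is diagonalizable, rescaling (8) gives $|f(0)|\le\beta\|f\|_{L_2(0,T/2)}$. By continuity this holds for every stable $F$. Take for $\varphi$ the Riesz representer of $f\mapsto f(0)$ in this space. q.e.d.

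### 3.2 The Estimator on the Half-Line

It suffices to prove the upper bounds for controllable $(A,B)$. To see this, replace $B$ by $(B,\alpha I)$ and pad the data with zeros. At $\alpha=0$ the additional input $w'$ is decoupled. The maps from the initial value and the inputs to $v\in L_2$ and to $x\in C[0,T]$ are norm continuous in $\alpha$, and the first is bounded from below. Hence $\gamma$ is continuous in $\alpha$, and the estimates converge uniformly as $\alpha\to0$, where we use (3) for the inputs. Moreover, dropping $w'$ from a trajectory changes $x$ by $O(\alpha)\|w'\|_\infty$, so that $\limsup_{\alpha\to0}\rho_\alpha\le\rho$. Thus the bounds pass to the limit.

For controllable $(A,B)$ and observable $(A,C)$, the Riccati equation $A^\top S+SA-SBB^\top S+C^\top C=0$ has a positive definite solution for which $A-BB^\top S$ is stable [17]. We choose state coordinates in which $S=I$ and transform $L$ accordingly. Define

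$$F=A-BB^\top,\quad H=\begin{pmatrix}C\\-B^\top\end{pmatrix},\quad D=\begin{pmatrix}0\\I\end{pmatrix},\quad \Pi=DD^\top,\quad g=w+B^\top x .$$

Then

$$\dot x=Fx+Bg,\qquad v=Hx+Dg,\qquad B=-H^\top D,\qquad F+F^\top+H^\top H=0. \tag{9}$$

The last identity shows that $\xi\mapsto He^{Ft}\xi$ and $\xi\mapsto He^{F^\top t}\xi$ are isometries from $\mathbb R^n$ into $L_2(0,\infty)$.

From (9) we get $\frac d{dt}|x|^2=|g|^2-|v|^2$. Hence the trajectories on $(0,\infty)$ are parametrized by $(x(0),g)\in\mathbb R^n\times L_2$, and they satisfy

$$\|v\|_2^2=|x(0)|^2+\|g\|_2^2,\qquad\|Lx\|_2\le\gamma\|v\|_2. \tag{10}$$

The inequality follows by cutting the half-line into intervals of length $T$.

Since the parametrization is isometric, the estimate on $(0,\infty)$ is obtained by applying its adjoint to $d$:

$$x(0)=\eta(0),\qquad g=D^\top(d-H\eta),\qquad\eta(t)=\int_t^\infty e^{F^\top(r-t)}H^\top d(r)\,dr. \tag{11}$$

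On the whole line we have $\|v\|_2=\|g\|_2$, and the estimate is given by the same formula for $g$.

Let $Y$ solve $FY+YF^\top+BB^\top=0$. Integrating (9) with (11) gives $x(s)=\int_0^\infty X(s,t)d(t)\,dt$, where

$$X(s,t)=e^{Fs}(I-Y)e^{F^\top t}H^\top+\begin{cases}e^{F(s-t)}(YH^\top-H^\top\Pi),&t<s,\\ Ye^{F^\top(t-s)}H^\top,&t>s.\end{cases} \tag{12}$$

We treat the two *targets* $q=Lx$ and $q=v$ together, and set $\gamma_q=\gamma$ and $\gamma_q=1$, respectively. Note that $v=Hx+\Pi(d-H\eta)$. In both cases, therefore,
$$q(s)=\int\kappa_s(dt)\,d(t)$$
with a finite measure $\kappa_s$ on $[0,\infty)$. Its density has order $2n$ on $(0,s)$ and has the form $Z_se^{F^\top t}H^\top$ on $(s,\infty)$. For $q=v$ there is in addition the atom $\Pi\delta_s$.

**Proposition 3.1** *Let $m:=8+2\ln n$ and $M_s:=\sup|\mathcal F\kappa_s|$.*

*(a) For $q=Lx$ we have $M_s\le2n\gamma$. For $q=v$ we have $M_s\le m$ and $M_0\le2$.*

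*(b) The density of $\kappa_s$ has $L_1$-norm at most $6nM_s$. For $s=0$ the bound is $2nM_0$.*

*(c) For every $t>0$ we have $\int_0^\infty|LX(s,t)|\,ds\le8nm\gamma$.*

Proof: Put $R=(i\omega-F)^{-1}$ and $\Theta=I-HRH^\top$. By (9) we have $RH^\top HR^*=R+R^*$. It follows that

$$\Theta\Theta^*=I,\qquad R^*H^\top=-RH^\top\Theta^*. \tag{13}$$

Split $RH^\top=U_s+V_s$, where
$$U_s=\int_0^se^{-i\omega t}e^{Ft}H^\top dt,\qquad V_s=\int_s^\infty e^{-i\omega t}e^{Ft}H^\top dt=e^{-i\omega s}e^{Fs}RH^\top .$$
Since $|HRH^\top|=|I-\Theta|\le2$, Lemma 3.2 gives

$$|HU_s|\le m-2,\qquad|HV_s|\le m. \tag{14}$$

(a) To compute the Fourier transform of $\kappa_s$, insert $d(t)=e^{i\omega t}\xi$ into (11). Then $\eta=R^*H^\top d$ and $d-H\eta=\Theta^*d$. Using (13), and $HV_s=I-\Theta-HU_s$ for the second line, we obtain

$$\begin{aligned}x(s)&=-e^{i\omega s}\,(V_s+U_s\Pi)\,\Theta^*\xi,\\ v(s)&=e^{i\omega s}\,\big[I-(I-HU_s)(I-\Pi)\Theta^*\big]\xi .\end{aligned}$$

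The second line, together with (14) and $U_0=0$, proves the claims for $q=v$. For $q=Lx$ the first line gives $M_s\le\int_0^\infty|Le^{Ft}H^\top|\,dt$. The Hankel operator of this integrand is the composition of $\psi\mapsto\int_0^\infty e^{Ft}H^\top\psi(t)\,dt$ and $\xi\mapsto Le^{Ft}\xi$. The first map is the adjoint of an isometry, and the second has norm at most $\gamma$ by (10). Lemma 3.1 yields $M_s\le2n\gamma$.

(b) Apply Lemma 3.1 with $\mu=\kappa_s$ on $(0,s)$ and on $(s,\infty)$.

(c) Fix $t$ and write $X(\cdot,t)=X_1+X_2$, where $X_1(s)=e^{Fs}e^{F^\top t}H^\top$ is the contribution of $x(0)$.

The Hankel operators of $LX_1$ and $HX_1$ map a given $\psi$ to $Le^{Fs}\xi$ and $He^{Fs}\xi$, with the same $\xi$. By (10), $\|\Gamma_{LX_1}\|_2\le\gamma\|\Gamma_{HX_1}\|_2$. The adjoint of the Fourier transform of $HX_1$ is $He^{Ft}R^*H^\top=-e^{i\omega t}HV_t\Theta^*$, which has norm at most $m$. Hence $\int|LX_1|\le2nm\gamma$.

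The part $X_2$ is the contribution of $g$. By (11), the Fourier transform of $LX_2$ is
$$e^{-i\omega t}\,LRB\,D^\top\big(I-(HU_t)^*\big).$$
From (10) with $x(0)=0$ we have $|LRB|\le\gamma$, so this transform is bounded by $m\gamma$. By (12), $LX_2$ has order $2n$ on $(0,t)$ and order $n$ on $(t,\infty)$. Lemma 3.1 gives $\int|LX_2|\le6nm\gamma$. q.e.d.

### 3.3 Elimination of the Tail

The next result compares the finite horizon with the half-line. It uses no information on the decay of $e^{Ft}$.

**Proposition 3.2** *Let $d\in L_2(0,\infty)$ be continuous on $[0,T]$. Denote by $\hat q$ and $q^+$ the targets of the estimates on $[0,T]$ and on $(0,\infty)$. Then for $0\le s\le T/2$,*

$$|\hat q(s)-q^+(s)|\le\beta\,(\gamma_q+M_s)\,\|d\|_{L_2(0,\infty)}. \tag{15}$$

Proof: Let $\tilde d$ equal $Pd$ on $[0,T]$ and $d$ on $(T,\infty)$. Then $\|\tilde d\|_2\le\|d\|_2$, and $d-\tilde d$ is orthogonal to all signals on the half-line. Hence $q^+(s)=\int\kappa_s\,\tilde d$.

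Extend the finite horizon estimate beyond $T$ by setting $g=0$, and let $v$ be the resulting signal on $(0,\infty)$. Every shift $v(\cdot+h)$ is again a signal. Since the initial data are free, it is its own estimate. Therefore

$$\hat q(s+h)=\int\kappa_s(dt)\,v(t+h),\qquad0\le h<T/2. \tag{16}$$

Take $\varphi$ from Lemma 3.3. For $t>T$ and $0\le h\le T/2$ we have $t-h>s$, so that
$$(\varphi*\kappa_s)(t)=\int\varphi(h)\,Z_se^{F^\top(t-h)}H^\top dh=Z_se^{F^\top t}H^\top .$$
Thus the measure $\nu=\kappa_s-\varphi*\kappa_s$ is supported in $[0,T]$. On this interval $v=\tilde d$, and so $\int\nu\,v=\int\nu\,\tilde d$. By (16) this equation reads
$$\hat q(s)-\int\varphi(h)\,\hat q(s+h)\,dh=q^+(s)-\int(\varphi*\kappa_s)(t)\,\tilde d(t)\,dt .$$
The integral on the left is at most $\beta\|\hat q\|_{L_2(0,T)}\le\beta\gamma_q\|d\|_2$. For every unit vector $\xi$, Plancherel's theorem gives $\|\xi^\top(\varphi*\kappa_s)\|_2\le\beta M_s$. Hence the integral on the right is at most $\beta M_s\|d\|_2$. q.e.d.

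### 3.4 Proof of Theorem 2.1

*Bounds in the maximum norm.* Let $d$ be continuous on $[0,T]$ with $\|d\|_\infty\le1$, and extend it by zero. Then $\beta\|d\|_2\le2\sqrt2\,n$. For $s\le T/2$, Propositions 3.1 and 3.2 give

$$\begin{aligned}|Pd(s)|&\le1+6nm+2\sqrt2\,n(1+m)\le K_n,\\ |Pd(0)|&\le1+4n+6\sqrt2\,n\le14n,\\ |Gd(s)|&\le12n^2\gamma+2\sqrt2\,n(1+2n)\gamma\le21n^2\gamma .\end{aligned}$$

Time reversal covers $s\ge T/2$. Every bounded function is an $L_2$-limit of continuous functions with the same bound. This proves (4), (7) and the last inequality in (5). The inequality $\rho\le\|G\|_\infty$ holds because $Gv=Lx$ for every trajectory.

*The bound in $L_1$.* We define three operators $P_+$, $P_-$, $P_0$ on $L_2(0,T)$. Each extends $d$ by zero, takes the signal of the estimate on $(0,\infty)$, $(-\infty,T)$ or $\mathbb R$, respectively, and restricts it to $[0,T]$. These operators are self-adjoint, and their values are signals. By (15) and density,

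$$\|(P-P_+)d\|_{L_\infty(0,T/2)}\le\beta(1+m)\|d\|_2. \tag{17}$$

Let $d$ be supported in $[0,T/2]$. By duality, (17) gives $\|(P-P_+)d\|_2\le\beta(1+m)\|d\|_1$. The signal $(P-P_+)d$ has the state $\hat x-x^+$, where $x^+$ is the half-line estimate. Hence
$$\|L(\hat x-x^+)\|_{L_1(0,T)}\le\sqrt T\,\gamma\beta(1+m)\|d\|_1 .$$
Together with Proposition 3.1(c) we get
$$\|Gd\|_1\le n\big(8m+2\sqrt2(1+m)\big)\gamma\|d\|_1\le K_n\gamma\|d\|_1 .$$
Time reversal covers data supported in $[T/2,T]$. Splitting $d$ into these two parts proves (6).

*The lower bound for $\rho$.* We first show that $\mathcal R:=P-P_+-P_-+P_0$ satisfies

$$\|\mathcal Rd\|_\infty\le\beta(3+m)\|d\|_2. \tag{18}$$

By time reversal it suffices to consider $s\ge T/2$. There $(P-P_-)d$ is bounded by the reversed form of (17). The estimates on $(0,\infty)$ and on $\mathbb R$ have the same $g$ for positive times. So their signals differ on $(0,\infty)$ by a function $He^{Fs}\xi$, whose $L_2$-norm is $|\xi|\le2\|d\|_2$. For $s\ge T/2$, Lemma 3.3 gives
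$$|He^{Fs}\xi|=\Big|\int\varphi(h)\,He^{F(s-h)}\xi\,dh\Big|\le\beta|\xi| .$$
This proves (18).

Next consider any trajectory on $(0,\infty)$ and a scalar $\psi\in L_2(0,\infty)$ with compact support. The function $\int\psi(h)v(\cdot+h)\,dh$ is a signal on $[0,T]$ and is bounded by $\|\psi\|_2\|v\|_2$. Evaluating its state at time 0 gives $|\int\psi\,Lx|\le\rho\|\psi\|_2\|v\|_2$. Since $L$ has rank at most $n$, it follows that

$$\|Lx\|_2\le\sqrt n\,\rho\,\|v\|_2. \tag{19}$$

By time reversal the same holds on $(-\infty,T)$.

Now write a signal on $[0,T]$ as $v=P_+v+P_-v-P_0v+\mathcal Rv$. The states add up in the same way. The first three terms are restrictions of half-line signals of norm at most $\|v\|_2$, so (19) applies to them. For the last term we use (18) and the definition of $\rho$. This gives
$$\|Lx\|_2\le\big(3\sqrt n+2\sqrt2\,n(3+m)\big)\rho\,\|v\|_2\le K_n\rho\,\|v\|_2 .$$
Hence $\gamma\le K_n\rho$. q.e.d.

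## 4 Extremal Models

We now prove the three parts of Theorem 2.2.

### 4.1 Separated Time Scales

Take no model error and
$$A=-\operatorname{diag}(a_1,\dots,a_n),\quad a_j=\theta^j,\quad C=(1,\dots,1),\quad L=\big((-1)^j\big)_{j=1}^n ,$$
where $L$ is a row. We let $\theta\to\infty$. The computation is the same for $T=1$ and for the half-line. The Gram matrix of the functions $\sqrt{2a_j}\,e^{-a_jt}$ tends to $I$, so $\gamma\to1$.

Let $d=(-1)^j$ on $(\theta^{-j-1/2},\theta^{-j+1/2})$ for $j=1,\dots,n$, and $d=0$ elsewhere. Write $Pd=\sum c_je^{-a_jt}$ and multiply the $i$th normal equation by $a_i$. In the limit we obtain the nonsingular system
$$\sum_{j<i}c_j+\tfrac12c_i=(-1)^i,\qquad i=1,\dots,n .$$
Its solution is $c_i=(-1)^i(4i-2)$. Consequently

$$Gd(0)\to\sum_{i=1}^n(4i-2)=2n^2,\qquad Pd(0)\to(-1)^n\,2n. \tag{20}$$

For fixed $\theta$ both values depend continuously on $d\in L_2$, so $d$ may be replaced by a continuous function.

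To obtain $L=I$, use the coordinates $(Lx,\alpha x_2,\dots,\alpha x_n)$ with small $\alpha>0$. To obtain $W=I$ as well, take $\varepsilon$ large and use the continuity argument at the start of section 3.2. This proves (a). q.e.d.

### 4.2 The Logarithmic Factor

Let $p$ be a real polynomial of degree $n$ with all roots in the open left half-plane. The solutions of $p(d/dt)y=0$ are the signals of an observable model with $n$ states. Put $b(\sigma)=p(-\sigma)/p(\sigma)$. This all-pass function is the Laplace transform of a finite measure $\mu$, which is $\pm\delta_0$ plus a bounded density.

Convolution with $\mu$ is an isometry $\mathcal B$ of $L_2(0,\infty)$. By the Paley–Wiener theorem, its range consists of the functions whose Laplace transform vanishes at the zeros of $b$, with multiplicities. This is the orthogonal complement of the signals. Hence the projection $P^\infty$ onto the signals on the half-line satisfies

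$$I-P^\infty=\mathcal B\mathcal B^*,\qquad\mathcal B^*d(t)=\int d(t+h)\,\mu(dh). \tag{21}$$

We construct $b$ as a product of a fast and a slow factor.

*The fast factor.* We use Landau's extremal function [11]. Let $c_j=4^{-j}\binom{2j}j$ be the Taylor coefficients of $(1-\zeta)^{-1/2}$, and set
$$Q(\zeta)=\sum_{j=0}^kc_j\zeta^j,\qquad\Phi(\zeta)=\zeta^kQ(1/\zeta)/Q(\zeta).$$
The $c_j$ decrease strictly, so $Q$ has no zeros in the closed unit disc. Thus $\Phi$ is a Blaschke product of degree $k$ with $\Phi(1)=1$. Since $Q^2=(1-\zeta)^{-1}+O(\zeta^{k+1})$, the sum of the first $k+1$ Taylor coefficients of $\Phi$ is the coefficient of $\zeta^k$ in $\Phi Q^2$. This coefficient is

$$\sum_{j=0}^kc_j^2\ge1+\sum_{j=1}^k\frac1{4j}\ge1+\frac{\ln k}4. \tag{22}$$

We also need a bound for $\Phi'$ on the unit circle. The polynomial $1-(1-\zeta)Q$ has nonnegative coefficients with sum 1, and its linear coefficient is $1/2$. For $|\zeta|=1$ this gives $\operatorname{Re}[(1-\zeta)Q]\ge|1-\zeta|^2/4$, and so $|Q|\ge|1-\zeta|/4$. Moreover, $\operatorname{Re}Q\ge1$ if $|\arg\zeta|\le1/k$. Hence $1/|Q|=O(k)$. With $|Q'|\le k^2$ we obtain $|\Phi'|=O(k^3)$.

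Now let
$$\Delta(\sigma)=\Big(\frac{2k^2-\sigma}{2k^2+\sigma}\Big)^{k^2},\qquad b_1=\Phi\circ\Delta .$$
Then $b_1$ is a real stable all-pass function of degree $k^3$ with $b_1(0)=1$. Denote its measure by $\mu_1$. The arguments of $\Delta(i\omega)$ and $e^{-i\omega}$ differ by at most $|\omega|^3/(12k^4)$. Therefore
$$|b_1(i\omega)-\Phi(e^{-i\omega})|\le\min\{2,\ O(|\omega|^3/k)\}.$$
The Fourier transform of the indicator function of $[0,k+1]$ is bounded by $2/|\omega|$. By Plancherel's theorem, the responses of $b_1(\sigma)$ and $\Phi(e^{-\sigma})$ to this input differ by $o(1)$ in $L_2$ as $k\to\infty$. At a time $s\in(k,k+1)$ the first response is $\mu_1([0,s])$, and the second is the sum in (22). Hence for large $k$ there is an $s$ with

$$\mu_1([0,s])\ge\tfrac14\ln k. \tag{23}$$

*The slow factor.* Let $b_2$ and $\mathcal B_2$ belong to the model of section 4.1 with $N\ge2$ states and large $\theta$. By (20), there is a continuous, compactly supported $d_2$ with $|d_2|\le1$ whose half-line residual at time 0 has modulus at least $N$. By (21), the bounded continuous function $f=\mathcal B_2^*d_2$ then satisfies $|f(0)|\ge N$.

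*The product.* Take $b(\sigma)=b_1(\sigma)\,b_2(\sigma/\alpha)$ and $d(t)=d_2(\alpha t)$, and let $\alpha\to0$. Then
$$\mathcal B^*d(t)=\int f(\alpha(t+h))\,\mu_1(dh)\to f(0)$$
uniformly on $[0,s]$. On this interval the measure of $b$ tends to $\pm\mu_1$ in total variation. By (21) and (23),
$$|(I-P^\infty)d\,(s)|\to\mu_1([0,s])\,|f(0)|\ge\tfrac14N\ln k .$$

Choose $k=\lfloor(n/2)^{1/3}\rfloor$ and $N=n-k^3\ge n/2$. For small $\alpha$ we get $|P^\infty d(s)|\ge\frac1{24}n\ln n-O(n)$. The normal equations on $[0,T]$ converge to those on the half-line as $T\to\infty$. Thus the same bound holds for some finite $T$, and rescaling time gives $T=1$.

For $L=C$ we have $G=P$ and $\gamma=\rho=1$. Since $P$ is self-adjoint, $\|P\|_1=\|P\|_\infty$. This proves (b). q.e.d.

### 4.3 Influence of an Initial Penalty

Take no model error, $A=\operatorname{diag}(0,-a)$ and $C=(1,\sqrt a)$ with $a\ge16$. Add the penalty
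$$\alpha^{-1}\big(x_1(0)-x_2(0)\big)^2+\alpha|x(0)|^2 .$$
As $\alpha\to0$, the map $z\mapsto C\hat x$ tends to the orthogonal projection onto the span of $f(t)=1+\sqrt a\,e^{-at}$. We have $\int_0^1f\ge1$ and $\int_0^1f^2\le2$. For $z\equiv1$ it follows that
$$C\hat x(0)\to f(0)\,\frac{\int_0^1f}{\int_0^1f^2}\ge\frac{\sqrt a}2 .$$
Since $a$ is arbitrary, this proves (c). q.e.d.

In this example the true state may be zero, so that the initial guess is exact and $z$ is a measurement error of size one. The penalty alone lets the stiffness enter the output error.

## 5 Applications

### 5.1 Bounded Noise

Assume only that $|e(t)|^2+\varepsilon|w^\circ(t)|^2\le1$ for almost all $t$, with no information on the initial state. This is the setting of set membership estimation [12]. We measure an estimator of $Lx^\circ$ by its worst error in the maximum norm.

**Corollary 5.1** *For every model as in section 2.1 and every $L$, the worst error of the least squares estimator (1) is at most $K_n$ times that of any other estimator, linear or not. The order $n\log n$ is sharp.*

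Proof: Let $x_u$ solve $\dot x=Ax+u$, and consider a trajectory with $\|v\|_\infty\le1$ and state $x$. Both $x_u+x$ and $x_u-x$ are consistent with $z=Cx_u$. Hence every estimator has worst error at least $\rho$. The worst error of (1) is $\|G\|_\infty\le\rho\|P\|_\infty\le K_n\rho$. In Theorem 2.2(b) the measurement $z$ itself estimates $Cx^\circ$ with error at most 1, which shows sharpness. q.e.d.

### 5.2 The Length of the Horizon

In online estimation only a window of past data is used. The next bound on the effect of this truncation requires no spectral gap.

**Corollary 5.2** *Let $T'\ge T$ and $d\in L_2(-T',0)$. Let $\hat x_T$ and $\hat x_{T'}$ be the estimates on $[-T,0]$ and $[-T',0]$, and let $\gamma$ refer to the length $T$. Then*
$$|C(\hat x_T-\hat x_{T'})(0)|\le\frac{9n}{\sqrt T}\|d\|_2,\qquad|L(\hat x_T-\hat x_{T'})(0)|\le\frac{9n^2\gamma}{\sqrt T}\|d\|_2 .$$

Proof: Reverse time. By continuity we may assume that $d$ is continuous and that $(A,B)$ is controllable. Let $r$ be the residual of the estimate on $[0,T']$, extended by zero. Then $\|r\|_2\le\|d\|_2$. The half-line estimate for the data $r$ vanishes, while its estimate on $[0,T]$ is $\hat x_T-\hat x_{T'}$. Now apply (15) at $s=0$, with $M_0\le2$ for $q=v$ and $M_0\le2n\gamma$ for $q=Lx$. q.e.d.

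For white noise of unit intensity, each output component of this difference therefore has variance at most $81n^2/T$, whatever the model.

### 5.3 Wavelet Compression

The multiscale approach of [1, 3] relies on the estimate being well approximated by few wavelets. For $W=I$, the solution of (1) is the estimate for $d=(z,\sqrt\varepsilon\,u)$. We write $\operatorname{Var}$ for the total variation.

**Corollary 5.3** *Let $T=1$ and let $d$ have bounded variation. Then*

$$\operatorname{Var}(Gd)\le\Omega:=K_n\gamma\,\big(\operatorname{Var}(d)+30\,n\|d\|_\infty\big). \tag{24}$$

*For every $N\ge1$ there is a tree-structured set of at most $6N$ Haar indices such that the corresponding part of the expansion of $Gd$ has $L_2$-error at most $3\Omega/N$.*

Proof: By smoothing and the lower semicontinuity of the variation, we may assume for (24) that $d$ is smooth. The derivative of a smooth trajectory is a trajectory. Hence $(Gd)'=G(d'-r')$ with $r=d-Pd$.

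For smooth $\psi$, the function $y=G^*\psi$ is a smooth signal by (3). So $y'$ is a signal, and $\langle r,y'\rangle=0$. Integration by parts gives
$$\langle(Gd)',\psi\rangle=\langle d',y\rangle-r(1)^\top y(1)+r(0)^\top y(0).$$
By (6) we have $\|y\|_\infty\le K_n\gamma\|\psi\|_\infty$, and by (7) we have $|r(0)|,|r(1)|\le15n\|d\|_\infty$. This proves (24).

The rest is the classical argument of [2]. Bisect a dyadic interval $J$ as long as $|J|^{1/2}\operatorname{Var}_J(Gd)>\Omega N^{-3/2}$. On level $j$ at most $\min\{2^j,\,2^{-j/2}N^{3/2}\}$ intervals are bisected. Summing over $j$ shows that the final partition has at most $6N$ intervals. On each of them the mean value has $L_2$-error at most $\Omega N^{-3/2}$, so the total error is at most $\sqrt6\,\Omega/N$. This approximation consists of the constant term and the Haar terms of the bisected intervals. q.e.d.

## 6 Conclusions

For observable linear time-invariant models with free initial data, the pointwise sensitivity of the state estimate is determined by the $L_2$-observability measure $\gamma$, up to factors polynomial in $n$. The fitted outputs are stable independently of $\gamma$. The worst factors have the exact orders $n^2$ for the states and $n\log n$ for the outputs. Leaving the initial data unregularized, which is motivated in [4] by the avoidance of bias, thus also gives a uniform stability that an initial penalty can destroy.

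The results concern the continuous problem without inequality constraints. They do not bound the spectral condition numbers of the wavelet matrices in [3], and Corollary 5.3 shows that good index sets exist without saying how to find them. The numerical constants are not optimized, and we do not claim that the first inequality in (5) or the dependence on $n$ in (24) is sharp. The extremal models have extremely separated time scales, so smaller factors may hold under a bound on the stiffness.
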